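\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathcal{Z}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\one{\mathbf{1}}
\def\Reg{\mathrm{Reg}}

\begin{document}

\title{Optimal regret for safe online control\\ with strongly convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret for the online control of a known linear system
when a convex constraint must hold at every round, the costs are strongly convex,
and both costs and disturbances are adversarial. Let $\gamma$ be the margin of one
strictly safe policy, and let the horizon $T$ be at least of order $1/\gamma$.
Against $M$ arbitrary safe policies, the optimal rate is
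$\min\{T,\gamma^{-1}\log(M)\log(e+\gamma T/\log M)\}$. Against safe linear
feedbacks, it is $\gamma^{-1}\log^2(\gamma T)$. Earlier guarantees without
violations were of order $\sqrt T$. Our procedure follows exponential weights with
a variable lag and keeps a safety reserve that is exponential in this lag. The cost
of doing so is a second order term, which the curvature of the costs absorbs. The
lower bounds hold for polytopic constraints and show that safety can multiply the
regret by a logarithm of the horizon. A polynomial time variant has regret
$O(\gamma^{-1}\log^3T)$ against linear feedbacks.
\end{abstract}

\section{Introduction and main results}

A learner drives the known linear system
$$
x_1=0,\qquad x_{t+1}=Ax_t+Bu_t+w_t,
$$
with states $x_t\in\R^{d_x}$, inputs $u_t\in\R^{d_u}$ and disturbances $w_t$ in a
bounded set $\W$. At each round $1\le t\le T$ it observes $x_t$ and chooses $u_t$.
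A cost function $c_t$ is then revealed and the learner pays $c_t(z_t)$, where
$z_t=(x_t,u_t)$. Costs and disturbances are chosen by an adversary. The pair $z_t$
must lie in a closed convex set $\Z$ at every round. Throughout, $\|\cdot\|$ is the
Euclidean norm or the associated operator norm.

A \emph{policy} $f$ is a sequence of maps $(w_1,\ldots,w_{t-1})\mapsto u_t$. This
covers all deterministic state feedbacks, including nonlinear ones and those with
memory. We write $z_t(f)$ for the pair that $f$ would have produced at round $t$
under the actual disturbances. The learner recovers the past disturbances from the
states, so it can compute $z_t(f)$ before choosing $u_t$. A policy is \emph{safe} if
$z_t(f)\in\Z$ for all $t\le T$ and all disturbances in $\W$. By linearity of the
system, $f\mapsto z_t(f)$ preserves convex combinations, and so a convex combination
of safe policies is safe. The regret against a class $\F$ of safe policies is
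$$
\Reg_T(\F)=\sum_{t=1}^Tc_t(z_t)-\inf_{f\in\F}\sum_{t=1}^Tc_t(z_t(f)).
$$
We work under three conditions. The learner knows their constants and the horizon.
\begin{description}
\item[(C)] The set $\Z$ has diameter $R<\infty$. On $\Z$, each $c_t$ is
$G$-Lipschitz and $\alpha$-strongly convex, that is, $c_t-\alpha\|\cdot\|^2/2$ is
convex.
\item[(S)] A gain $K$ is known such that $F=A+BK$ satisfies
$\|(F^sx,KF^sx)\|\le\kappa\rho^s\|x\|$ for all $x$ and all $s\ge0$, where
$\kappa\ge1$ and $0<\rho<1$.
\item[(M)] A policy $f_0$ with margin $\gamma>0$ is known: for all $t\le T$ and all
disturbances, the ball of radius $\gamma$ around $z_t(f_0)$ is contained in $\Z$.
\end{description}
Only $f_0$ needs a margin. The policies of $\F$ may run along the boundary of $\Z$.
Our bounds involve the normalized margin
$$
\beta=\frac{\gamma(1-\rho)}{8\kappa R}.
$$
We study two benchmarks. In Problem (F), the class is a finite set
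$\F=\{f_1,\ldots,f_M\}$ of arbitrary safe policies, with $M\ge2$. In Problem (L), it
is the set $\K$, assumed nonempty, of safe linear feedbacks $u_t=Lx_t$ whose gain $L$
satisfies the inequality in {\bf (S)}.

\begin{dfn}\label{def}
A learner is safe if, for every sequence of costs and disturbances, $z_t\in\Z$ for
all $t\le T$ almost surely. A rate $\psi$ is optimal if every instance admits a safe
learner with regret at most $C\psi$, while on some instances every safe learner has
worst case expected regret at least $c\psi$. The constants $c,C>0$ may not depend on
$T$, $M$ or $\gamma$.
\end{dfn}

Without constraints, the regret against linear feedbacks is $\tilde O(\sqrt T)$ for
convex costs \cite{ABHKS}, and curvature makes it polylogarithmic. This was shown in
\cite{AHS} for random disturbances, in \cite{FS} for adversarial disturbances and
known quadratic costs, and in \cite{Sim} when both are adversarial. General causal
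policies are treated in \cite{Xu} for convex costs.

With hard constraints, Li, Das and Li \cite{LDL} obtained a safe learner with regret
$\tilde O(\sqrt T)$ against safe linear feedbacks, for polytopic constraints and
bounded random disturbances. Their list of open directions includes logarithmic
regret for strongly convex costs, and benchmarks beyond linear policies. The rate
$\tilde O(\sqrt T)$ was extended to convex constraints and adversarial disturbances
in \cite{JHA}, and the optimal rate for a scalar storage system with convex costs is
found in \cite{AN}. Other works allow violations \cite{LYY}, or compare with steady
states and pay for the sum of the norms of the disturbances \cite{NAM}. We know of no
earlier polylogarithmic bound for a safe learner under {\bf (C)}, {\bf (S)} and
{\bf (M)}.

Informally, the obstacle is the following. Changing the policy creates a transient,
and the learner needs some distance to the boundary in order to absorb it. The method
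of \cite{LDL} keeps a buffer of fixed width $b$ and takes steps of size about $b$.
The buffer costs $Tb$ and the slow steps cost $1/b$, even for strongly convex costs.
A logarithmic regret requires an almost empty buffer most of the time, together with
large steps at moments chosen by the adversary. But the buffer cannot be widened at
once, because widening it is itself a change of policy.

The buffer can, however, grow by a factor $e^\beta$ per round, since the buffer
already present absorbs the transient caused by its own growth. The \emph{lag
governor} of Figure~\ref{fig} is built on this fact. It receives policies
$h_1,h_2,\ldots$ from a base procedure and runs through them with its own clock
$\sigma_t\le t$. The weight $\lambda_t$ given to $f_0$, which we call the reserve, is
exponential in the lag $t-\sigma_t$. When the base procedure moves too fast, the
clock falls behind and the reserve grows. When the clock catches up, the reserve is
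released.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
{\it Parameters:} a floor $0<\lambda_*\le1/e$, and a base procedure that provides a
safe policy $h_t$ at the start of round $t$. For an integer $s$ and $0<r<1$, put
$h_{s+r}=(1-r)h_s+rh_{s+1}$.\\
{\it Initialization:} $\sigma_1=1$.\\
{\it At round} $t=1,\ldots,T$:
\begin{enumerate}
\item If $t\ge2$, let $\sigma_t$ be the largest
$s\in[\sigma_{t-1},\min\{\sigma_{t-1}+2,t\}]$ such that
$$\|z_t(h_s)-z_t(h_{\sigma_{t-1}})\|\le\beta R\lambda_{t-1}.$$
\item Set the reserve $\lambda_t=\lambda_*\exp(\beta(t-\sigma_t))$.
\item Form the reference
$\hat z_t=(\hat x_t,\hat u_t)=(1-\lambda_t)z_t(h_{\sigma_t})+\lambda_tz_t(f_0)$.
\item Play $u_t=\hat u_t+K(x_t-\hat x_t)$.
\end{enumerate}
\end{minipage}}
\caption{The lag governor}
\label{fig}
\end{figure}

Theorem~\ref{th:conv} shows that the governor is safe and bounds its extra cost in
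terms of the movements of the base procedure. For exponential weights, this extra
cost is a multiple of the cumulative variance of the trajectories under the weights.
Strong convexity provides the same variance with a negative sign. For Problem (F) we
obtain, in Theorem~\ref{th:finite},
$$
\Reg_T(\F)\le\frac{44\,G^2}{\alpha}\,\frac{\log M}{\beta}\,
\log\Big(e+\frac{\beta T}{\log M}\Big).
$$
This bound has no explicit dependence on the dimension, and it asks for no stability
or regularity of the policies. For Problem (L), Theorem~\ref{th:lin} gives a regret
$O(\beta^{-1}\log^2(e+\beta T))$, and Theorem~\ref{th:poly} gives
$O(\beta^{-1}\log^3T)$ in polynomial time. These results answer the two questions of
\cite{LDL} recalled above. Theorem~\ref{th:low} provides matching lower bounds. For
$T\ge100/\gamma$, the optimal rates are therefore
$$
\mbox{(F):}\quad
\min\Big\{T,\frac{\log M}{\gamma}\log\Big(e+\frac{\gamma T}{\log M}\Big)\Big\},
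\qquad\qquad
\mbox{(L):}\quad\frac{\log^2(\gamma T)}{\gamma}.
$$
In particular, a safe learner cannot in general have bounded regret, even against two
policies.

Several ingredients come from earlier work. Tracking an average of simulated
trajectories with a fixed gain is the counterfactual tracking of \cite{Xu}. Slowing
down a reference to enforce constraints is the principle of reference and path
governors \cite{BTX,GDK}, which was combined with online optimization in \cite{NAM}.
Paying a second order term with the gap in Jensen's inequality is a technique from
aggregation theory, see \cite{Aud,LR,Win,HZC}. What is new here is the coupling of
the reserve with the lag, its analysis, and the construction showing that the
resulting logarithm is necessary.

Section~\ref{sec:pre} collects facts on tracking and on exponential weights. The
upper bounds are proved in Section~\ref{sec:up} and the lower bounds in
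Section~\ref{sec:low}.

\section{Preliminaries}\label{sec:pre}

We will often use
\begin{equation}\label{eq:basic}
\alpha R\le4G,\qquad\beta\le(1-\rho)/16.
\end{equation}
For the first inequality, take two points of $\Z$ at distance $r$. The average of
their costs exceeds the cost of their midpoint by at least $\alpha r^2/8$ and by at
most $Gr/2$. The second inequality follows from $\gamma\le R/2$ and $\kappa\ge1$.

\subsection{Tracking a reference}

\begin{lemma}\label{le:track}
Let $\hat z_t=(\hat x_t,\hat u_t)$ be any sequence with $\hat x_1=0$, and let
$u_t=\hat u_t+K(x_t-\hat x_t)$. Put
$\xi_t=A\hat x_{t-1}+B\hat u_{t-1}+w_{t-1}-\hat x_t$. Then
$$
\|z_t-\hat z_t\|\le\kappa\sum_{s=2}^t\rho^{t-s}\|\xi_s\|.
$$
\end{lemma}
\begin{proof}
We have $x_t-\hat x_t=F(x_{t-1}-\hat x_{t-1})+\xi_t$, so that
$z_t-\hat z_t=\sum_{s=2}^t(F^{t-s}\xi_s,KF^{t-s}\xi_s)$. It remains to apply
{\bf (S)}.
\end{proof}

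The same recursion compares two trajectories that have the same disturbances and the
inputs $Lx_t+v_t$ and $Lx_t'+v_t'$. If the gain $L$ satisfies the inequality in
{\bf (S)}, then
\begin{equation}\label{eq:pert}
\|z_t-z_t'\|\le C_B\max_{s\le t}\|v_s-v_s'\|,\qquad
C_B=1+\frac{\kappa\|B\|}{1-\rho}.
\end{equation}

\subsection{Second order bounds for exponential weights}

Given safe policies $f_1,\ldots,f_M$ and $\eta>0$, define the probability vectors
$\pi_t$ and the safe policies $h_t$ by
\begin{equation}\label{eq:ew}
\pi_t(j)\propto\exp\Big(-\eta\sum_{s<t}c_s(z_s(f_j))\Big),\qquad
h_t=\sum_{j=1}^M\pi_t(j)f_j.
\end{equation}
We write $\E_{\pi}$ for the expectation over an index $J$ with law $\pi$. The
variance
$$
V_t=\E_{\pi_t}\big[\|z_t(f_J)-z_t(h_t)\|^2\big]\le R^2
$$
controls both the gain from mixing and the effect of an update on later rounds.

\begin{lemma}\label{le:ew}
If $\eta GR\le1$, then
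\begin{equation}\label{eq:ewreg}
\sum_{t=1}^Tc_t(z_t(h_t))-\min_j\sum_{t=1}^Tc_t(z_t(f_j))
\le\frac{\log M}{\eta}+\Big(\eta G^2-\frac\alpha2\Big)\sum_{t=1}^TV_t.
\end{equation}
If $s<t$ and $\eta GR(t-s+2)\le1$, then
\begin{equation}\label{eq:ewmove}
\|z_t(h_{s+1})-z_t(h_s)\|\le\eta G(V_s+V_t).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell_{j,t}=c_t(z_t(f_j))-\E_{\pi_t}[c_t(z_t(f_J))]$. The Lipschitz property
gives $|\ell_{j,t}|\le GR$ and
$$
\E_{\pi_t}[\ell_{J,t}^2]\le\E_{\pi_t}\big[(c_t(z_t(f_J))-c_t(z_t(h_t)))^2\big]
\le G^2V_t.
$$
Since $e^y\le1+y+y^2$ for $y\le1$, we get
$\log\E_{\pi_t}[e^{-\eta\ell_{J,t}}]\le\eta^2G^2V_t$. The normalizing constants in
\eqref{eq:ew} telescope, so for every $j$
\begin{align*}
-\eta\sum_tc_t(z_t(f_j))-\log M
&\le\sum_t\log\E_{\pi_t}\big[e^{-\eta c_t(z_t(f_J))}\big]\\
&\le-\eta\sum_t\E_{\pi_t}[c_t(z_t(f_J))]+\eta^2G^2\sum_tV_t.
\end{align*}
Jensen's inequality for $c_t-\alpha\|\cdot\|^2/2$ reads
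$c_t(z_t(h_t))\le\E_{\pi_t}[c_t(z_t(f_J))]-\alpha V_t/2$. This proves
\eqref{eq:ewreg}.

For the second claim, write
$$
z_t(h_{s+1})-z_t(h_s)
=\E_{\pi_s}\Big[\Big(\frac{\pi_{s+1}(J)}{\pi_s(J)}-1\Big)
\big(z_t(f_J)-z_t(h_t)\big)\Big].
$$
The ratio of the weights is
$e^{-\eta\ell_{J,s}}/\E_{\pi_s}[e^{-\eta\ell_{J,s}}]$, whose denominator is at least
$1$. It has mean $1$ under $\pi_s$, and its variance is at most
$\E_{\pi_s}[(e^{-\eta\ell_{J,s}}-1)^2]\le e^{2\eta GR}\eta^2G^2V_s$. The costs of two
policies differ by at most $GR$ per round, so $\pi_s\le e^{\eta GR(t-s)}\pi_t$ and
$$
\E_{\pi_s}\big[\|z_t(f_J)-z_t(h_t)\|^2\big]\le e^{\eta GR(t-s)}V_t.
$$
By the Cauchy--Schwarz inequality, the left side of \eqref{eq:ewmove} is at most
$e^{1/2}\eta G\sqrt{V_sV_t}\le\eta G(V_s+V_t)$.
\end{proof}

\section{Regret bounds for the lag governor}\label{sec:up}

\subsection{A safe conversion}

The following result holds for each fixed sequence of costs and disturbances. It
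therefore also applies when these are chosen adaptively. Put
$$
D=\beta^{-1}\log(1/\lambda_*),\qquad\mbox{so that}\qquad D\ge1/\beta\ge16.
$$

\begin{thm}\label{th:conv}
Assume {\bf (C)}, {\bf (S)} and {\bf (M)}. Suppose that there are numbers
$0\le\delta_t\le\beta R/8$ such that, for all integers $1\le s<t\le T$ with
$t-s\le D+2$,
\begin{equation}\label{eq:stab}
\|z_t(h_{s+1})-z_t(h_s)\|\le\delta_s+\delta_t.
\end{equation}
Then the lag governor satisfies $z_t\in\Z$ for all $t\le T$, and
$$
\sum_{t=1}^Tc_t(z_t)\le\sum_{t=1}^Tc_t(z_t(h_t))
+18\,GD\sum_{t=1}^T\delta_t+GRT\lambda_*.
$$
\end{thm}
\begin{proof}
For $t\ge2$ let $\Delta_t=\|z_t(h_{\sigma_t})-z_t(h_{\sigma_{t-1}})\|$. The lag is
nonnegative and changes by at most $1$ per round. Thus
\begin{equation}\label{eq:slow}
\Delta_t\le\beta R\lambda_{t-1},\qquad\lambda_t\ge\lambda_*,\qquad
e^{-\beta}\le\lambda_t/\lambda_{t-1}\le e^\beta\le1+2\beta.
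\end{equation}

\emph{Step 1: the lag is at most $D$.} Equivalently, $\lambda_t\le1$. We argue by
induction from $\lambda_1=\lambda_*$. Suppose that $\lambda_{t-1}\le1$. Then
$t-\lfloor\sigma_{t-1}\rfloor\le D+2$. As $r\mapsto z_t(h_r)$ is piecewise linear,
\eqref{eq:stab} gives
\begin{equation}\label{eq:int}
\|z_t(h_{s'})-z_t(h_s)\|\le\int_s^{s'}(\delta_{\lfloor r\rfloor}+\delta_t)\,dr,
\qquad\sigma_{t-1}\le s\le s'\le t.
\end{equation}
If $\lambda_{t-1}\le1/2$, then $\lambda_t\le1$ by \eqref{eq:slow}. Suppose that
$\lambda_{t-1}>1/2$. Over an interval of length at most $2$, the integral in
\eqref{eq:int} is at most $\beta R/2\le\beta R\lambda_{t-1}$. Hence
$\sigma_t=\min\{\sigma_{t-1}+2,t\}\ge\sigma_{t-1}+1$, and
$\lambda_t\le\lambda_{t-1}\le1$. This completes the induction, and \eqref{eq:int}
holds at every round $t\ge2$.

\emph{Step 2: safety.} The trajectory of any policy follows the dynamics. So
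$A\hat x_{t-1}+B\hat u_{t-1}+w_{t-1}$ is the state component of
$(1-\lambda_{t-1})z_t(h_{\sigma_{t-1}})+\lambda_{t-1}z_t(f_0)$. The vector $\xi_t$ of
Lemma~\ref{le:track} is then the state component of
$$
(1-\lambda_t)\big(z_t(h_{\sigma_{t-1}})-z_t(h_{\sigma_t})\big)
+(\lambda_t-\lambda_{t-1})\big(z_t(h_{\sigma_{t-1}})-z_t(f_0)\big).
$$
By \eqref{eq:slow}, $\|\xi_t\|\le3\beta R\lambda_{t-1}\le4\beta R\lambda_t$, and
$\lambda_s\le e^{\beta(t-s)}\lambda_t$ for $s\le t$. By \eqref{eq:basic},
$\rho e^\beta\le\rho+2\beta\le1-(1-\rho)/2$. Lemma~\ref{le:track} yields
$$
\|z_t-\hat z_t\|\le4\kappa\beta R\lambda_t\sum_{i\ge0}(\rho e^\beta)^i
\le\frac{8\kappa\beta R}{1-\rho}\,\lambda_t=\gamma\lambda_t.
$$
By {\bf (M)}, the point $z_t'=z_t(f_0)+(z_t-\hat z_t)/\lambda_t$ belongs to $\Z$.
Since $z_t=(1-\lambda_t)z_t(h_{\sigma_t})+\lambda_tz_t'$, we conclude that
\begin{equation}\label{eq:safe}
z_t\in\Z\qquad\mbox{and}\qquad\|z_t-z_t(h_{\sigma_t})\|\le R\lambda_t.
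\end{equation}

\emph{Step 3: the total reserve.} We claim that for $t\ge2$
\begin{equation}\label{eq:rec}
\lambda_t-\lambda_*\le\Big(1-\frac\beta2\Big)(\lambda_{t-1}-\lambda_*)
+\frac{5\Delta_t}{2R}.
\end{equation}
If $\sigma_t=t$, the left side is zero. If $\sigma_t=\sigma_{t-1}+2$, then
$\lambda_t=e^{-\beta}\lambda_{t-1}\le(1-\beta/2)\lambda_{t-1}$. In the remaining
case, $\sigma_t$ is not the right end of its allowed interval. By continuity
$\Delta_t=\beta R\lambda_{t-1}$, and so
$$
\lambda_t\le(1+2\beta)\lambda_{t-1}=(1-\beta/2)\lambda_{t-1}+5\Delta_t/(2R).
$$
Each case gives \eqref{eq:rec}. The intervals $[\sigma_{t-1},\sigma_t]$ have disjoint
interiors and length at most $2$, so \eqref{eq:int} implies
$\sum_t\Delta_t\le3\sum_t\delta_t$. Summing \eqref{eq:rec}, we obtain
\begin{equation}\label{eq:res}
R\sum_{t=1}^T\lambda_t\le RT\lambda_*+\frac5\beta\sum_{t=2}^T\Delta_t
\le RT\lambda_*+15D\sum_{t=1}^T\delta_t.
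\end{equation}

\emph{Step 4: the cost of the lag.} By \eqref{eq:int} and Step 1,
$$
\sum_{t=1}^T\|z_t(h_t)-z_t(h_{\sigma_t})\|
\le\sum_{t=1}^T\ \sum_{s:\,1\le t-s\le D+1}(\delta_s+\delta_t)
\le2(D+1)\sum_{t=1}^T\delta_t.
$$
Together with \eqref{eq:safe} and \eqref{eq:res}, this gives
$\sum_t\|z_t-z_t(h_t)\|\le18D\sum_t\delta_t+RT\lambda_*$. The Lipschitz property of
the costs concludes the proof.
\end{proof}

The governor does not need to know the numbers $\delta_t$, and it uses the set $\Z$
only through $R$ and $\gamma$. Computing $\sigma_t$ amounts to solving at most three
quadratic inequalities in one variable.

\subsection{Finite classes of policies}

\begin{thm}\label{th:finite}
Assume {\bf (C)}, {\bf (S)} and {\bf (M)}, and let $\F$ consist of $M\ge2$ safe
policies. Run the lag governor on the exponential weights \eqref{eq:ew} with
$$
\lambda_*=\Big(e+\frac{\beta T}{\log M}\Big)^{-1},\qquad\eta=\frac{\alpha}{40\,G^2D}.
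$$
This learner is safe, and
$$
\Reg_T(\F)\le\Psi:=\frac{44\,G^2}{\alpha}\,\frac{\log M}{\beta}\,
\log\Big(e+\frac{\beta T}{\log M}\Big).
$$
\end{thm}
\begin{proof}
By \eqref{eq:basic} we have $\eta GR\le1/(10D)$, and so $\eta GR(D+4)\le1$. Inequality
\eqref{eq:ewmove} then gives \eqref{eq:stab} with $\delta_t=\eta GV_t$. These numbers
are admissible, because $\delta_t\le\eta GR^2\le R/(10D)\le\beta R/8$.
Theorem~\ref{th:conv} shows that the learner is safe. Adding its bound to
\eqref{eq:ewreg}, we get
$$
\Reg_T(\F)\le\frac{\log M}\eta
+\Big((18D+1)\eta G^2-\frac\alpha2\Big)\sum_{t=1}^TV_t+GRT\lambda_*.
$$
The coefficient of $\sum_tV_t$ is negative. The first term equals
$40G^2D\log(M)/\alpha$. The last one is at most
$GR\log(M)/\beta\le4G^2D\log(M)/\alpha$.
\end{proof}

Every safe learner also satisfies $\Reg_T(\F)\le GRT$, which accounts for the minimum
in the rate of Problem (F). Note that $\sum_tV_t$ can be of order $T$. The proof does
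not show that the reserve is small on average. It shows that the reserve is paid for
by the gain from mixing.

The theorem extends to a learner that only sees a noisy gradient at the point it
visits. Suppose that after round $t$ it observes $g_t$ with $\|g_t\|\le G$. Suppose
also that the conditional mean $\bar g_t$ of $g_t$, given the past, $z_t$ and $c_t$,
is a subgradient of $c_t$ at $z_t$. As in \cite{Win,vEK}, we feed the weights with a
linearized loss plus a quadratic correction, and we keep part of the curvature to
control the martingale term.

\begin{thm}\label{th:noisy}
Run the learner of Theorem~\ref{th:finite}, with $(\alpha/2,3G)$ in place of
$(\alpha,G)$, on the costs
$\tilde c_t(z)=\langle g_t,z-z_t\rangle+\alpha\|z-z_t\|^2/4$. It is safe, and for
every $0<\varepsilon<1$, with probability at least $1-\varepsilon$,
$$
\Reg_T(\F)\le18\Psi+\frac{2G^2}\alpha\log\frac M\varepsilon.
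$$
\end{thm}
\begin{proof}
The function $\tilde c_t$ is $\alpha/2$-strongly convex. By \eqref{eq:basic}, it is
$3G$-Lipschitz on $\Z$ as soon as $z_t\in\Z$. The proof of safety at round $t$ only
involves the costs of earlier rounds, so safety follows by induction. By
Theorem~\ref{th:finite}, the regret for the costs $\tilde c_t$ is at most $18\Psi$.
Fix $j$ and let $r_t=z_t-z_t(f_j)$. Strong convexity gives
$$
c_t(z_t)-c_t(z_t(f_j))\le\tilde c_t(z_t)-\tilde c_t(z_t(f_j))+X_t,\qquad
X_t=\langle\bar g_t-g_t,r_t\rangle-\frac\alpha4\|r_t\|^2.
$$
By Hoeffding's lemma, the conditional mean of $\exp(\alpha X_t/(2G^2))$ is at most
$1$. Markov's inequality shows that $\sum_tX_t\le(2G^2/\alpha)\log(M/\varepsilon)$
with probability at least $1-\varepsilon/M$. A union bound over $j$ ends the proof.
\end{proof}

\subsection{Linear feedbacks}

\begin{thm}\label{th:lin}
Under {\bf (C)}, {\bf (S)} and {\bf (M)}, there is a safe learner such that
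$$
\Reg_T(\K)\le C\,\frac{d_xd_u}{\beta}\log^2(e+\beta T),
$$
where $C$ depends only on $\alpha$, $G$, $R$, $\kappa$, $\rho$ and $\|B\|$.
\end{thm}
\begin{proof}
The gains in $\K$ have norm at most $\kappa$. Let $\F$ be a maximal subset of $\K$
whose gains are at mutual distance more than $1/(\beta T)$. Its elements are safe,
and a volume argument gives $|\F|\le(1+2\kappa\beta T)^{d_xd_u}$. We repeat an element
if $|\F|=1$. A safe trajectory satisfies $\|x_t\|=\|x_t-x_1\|\le R$. Applying
\eqref{eq:pert} with $v_t=0$ and $v_t'=(L'-L)x_t'$, we see that the trajectories of
$L,L'\in\K$ stay within $C_BR\|L-L'\|$ of each other. Therefore
$\Reg_T(\K)\le\Reg_T(\F)+GC_BR/\beta$, and Theorem~\ref{th:finite} concludes.
\end{proof}

This net is exponentially large in $d_xd_u$. To obtain an efficient learner, we use
the disturbance-action policies of \cite{ABHKS}. The base procedure is the variant of
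the online Newton step \cite{HAK} introduced in \cite{Sim}.

\begin{thm}\label{th:poly}
Assume {\bf (C)}, {\bf (S)}, {\bf (M)} and $\beta T\ge1$. Assume also that $\Z$ and
$\W$ are polytopes given by linear inequalities, and that $f_0$ is a linear feedback.
There is a safe learner that solves one convex quadratic program of polynomial size
per round and satisfies $\Reg_T(\K)\le C\beta^{-1}\log^3T$. Here $C$ depends only on
the constants of Theorem~\ref{th:lin}, the dimensions and
$\omega=\max_{w\in\W}\|w\|$.
\end{thm}
\begin{proof}
For matrices $\theta=(\theta^1,\ldots,\theta^H)$, viewed as a vector of $\R^p$ with
$p=d_xd_uH$, let $f^\theta$ be the policy $u_t=Kx_t+\sum_{i=1}^H\theta^iw_{t-i}$,
where $w_s=0$ for $s\le0$. Put $h^\theta=(1-1/T)f^\theta+f_0/T$. Let $\Theta$ be the
compact convex set of all $\theta$ with entries in $[-2\kappa^2,2\kappa^2]$ for which
$h^\theta$ is safe.

A feedback $L\in\K$ has the form $f^\theta$ with $H=\infty$ and
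$\theta^i=(L-K)(A+BL)^{i-1}$, and $\|\theta^i\|\le2\kappa^2\rho^{i-1}$. By
\eqref{eq:pert}, truncating this sequence at a suitable $H=O(\log T)$ changes the
trajectory by at most $\gamma/T$. For the truncated $\theta$, condition {\bf (M)}
gives $z_t(h^\theta)=(1-1/T)z_t(L)+z_t'/T$ with $z_t'\in\Z$. Hence $\theta\in\Theta$,
and the total costs of $h^\theta$ and of $L$ differ by at most $GR$.

We have $z_t(h^\theta)=z_t(h^0)+\Phi_t\theta$ for a matrix $\Phi_t$ known at round
$t$, and $\|\Phi_t\|\le\phi:=C_B(1+\omega)\sqrt H$ by \eqref{eq:pert}. Take
$\lambda_*=1/T$ and
$$
\mu=\phi^2\max\Big\{D+2,\frac{8G}{\alpha\beta R}\Big\},\qquad
S_t=\mu I+\sum_{s\le t}\Phi_s^\top\Phi_s,\qquad
\ell_t=\|\Phi_tS_t^{-1}\Phi_t^\top\|.
$$
The base procedure starts from any $\theta_1\in\Theta$ and provides
$h_t=h^{\theta_t}$. With $g_t$ a subgradient of $c_t$ at $z_t(h_t)$ of norm at most
$G$, and with $\|v\|_S^2=v^\top Sv$, it updates
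$$
\theta_{t+1}=\arg\min_{\theta\in\Theta}
\Big\{\langle g_t,\Phi_t\theta\rangle+\frac\alpha2\|\theta-\theta_t\|_{S_t}^2\Big\}.
$$
This is the $S_t$-projection of $\theta_t-\alpha^{-1}S_t^{-1}\Phi_t^\top g_t$ on
$\Theta$. Projections are nonexpansive, so
$\|\theta_{t+1}-\theta_t\|_{S_t}\le G\sqrt{\ell_t}/\alpha$ and, for
$\theta\in\Theta$,
$$
\langle g_t,\Phi_t(\theta_t-\theta)\rangle
\le\frac\alpha2\big(\|\theta_t-\theta\|_{S_t}^2-\|\theta_{t+1}-\theta\|_{S_t}^2\big)
+\frac{G^2\ell_t}{2\alpha}.
$$
By strong convexity, $c_t(z_t(h_t))-c_t(z_t(h^\theta))$ is at most the left side minus
$\alpha\|\Phi_t(\theta_t-\theta)\|^2/2$. The sum over $t$ then telescopes, and the base
procedure has regret at most
$\alpha\mu\,\mathrm{diam}(\Theta)^2/2+G^2\sum_t\ell_t/(2\alpha)$ against $\Theta$.
Moreover,
$$
\sum_t\ell_t\le\sum_t\mathrm{tr}\big(S_t^{-1}(S_t-S_{t-1})\big)
\le\log\frac{\det S_T}{\det S_0}\le p\log(1+T).
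$$
If $1\le t-s\le D+2$, the choice of $\mu$ gives $S_t\preceq2S_s$. Thus
$$
\|\Phi_t(\theta_{s+1}-\theta_s)\|\le\frac G\alpha\sqrt{2\ell_s\ell_t}
\le\frac G\alpha(\ell_s+\ell_t).
$$
So \eqref{eq:stab} holds with
$\delta_t=G\ell_t/\alpha\le G\phi^2/(\alpha\mu)\le\beta R/8$.
Theorem~\ref{th:conv} gives safety and
$$
\Reg_T(\K)\le\frac{\alpha\mu}2\,\mathrm{diam}(\Theta)^2
+\frac{19\,G^2}\alpha Dp\log(1+T)+2GR.
$$
Since $D=\beta^{-1}\log T$, $\mu=O(HD)$ and $\mathrm{diam}(\Theta)^2=O(H)$, this is
$O(\beta^{-1}\log^3T)$.

Finally, safety of $h^\theta$ is one condition for each inequality defining $\Z$ and
each $t\le T$. Each condition bounds the maximum over $\W^{t-1}$ of a linear form
whose coefficients are affine in $\theta$. By linear programming duality, $\Theta$ is
the projection of a polyhedron of polynomial size.
\end{proof}

This bound exceeds that of Theorem~\ref{th:lin} by a logarithmic factor. We do not
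know whether the factor can be removed in polynomial time.

\section{Optimality of the lag governor}\label{sec:low}

The governor behaves like a learner whose feedback is delayed by $D$ rounds. We now
build a system in which every safe learner suffers such a delay. As in the lower
bounds for delayed prediction \cite{WO}, each label will be repeated for the length
of the delay. The additional difficulty is that a learner can avoid the delay by
keeping a reserve in advance. We make this unprofitable by presenting the labels at
random times.

\subsection{A system in which the reserve grows slowly}

Fix $0<\gamma\le1$. The input is $u_t=(a_t,b_t)\in[-1,1]^2$, and two coordinates
$p_t,q_t$ of the state are signals set by the disturbances. Write
$v_t=(p_t,q_t,a_t,b_t)$, with $v_0=0$, and call $s_t=1-a_t\ge0$ the slack. We want to
impose
\begin{align}
s_t&\le(1+\gamma)s_{t-1}+(1-q_t),\label{eq:c1}\\
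|b_t-b_{t-1}|&\le\gamma s_{t-1}+(1-p_t)+(1-p_{t-1}).\label{eq:c2}
\end{align}
When the signals equal $1$, the slack grows slowly and limits the speed of $b_t$.
These three affine inequalities can be written $Pv_{t-1}+Qv_t\le r$, where
$$
P=\begin{pmatrix}0&0&1+\gamma&0\\1&0&\gamma&-1\\1&0&\gamma&1\end{pmatrix},\qquad
Q=\begin{pmatrix}0&1&-1&0\\1&0&0&1\\1&0&0&-1\end{pmatrix},\qquad
r=\begin{pmatrix}1+\gamma\\2+\gamma\\2+\gamma\end{pmatrix}.
$$
We realize them as constraints on the state
$x=(p,q,m,o)\in\R^2\times\R^3\times\R^3$. For
$w_t=(w_t^1,w_t^2,w_t^3)\in\W=[-1,1]^8$, the dynamics are
$$
(p_{t+1},q_{t+1})=w_t^1,\qquad m_{t+1}=Pv_t+w_t^2,\qquad o_{t+1}=m_t+Qv_t+w_t^3.
$$
With $\one=(1,1,1)$, the constraint set is
$$
\Z=\{x:\ \|x\|_\infty\le8,\ o\le r+2\cdot\one\}\times[-1,1]^2.
$$
Thus $\W$ is a box and the state and input constraints are separate polytopes, as in
\cite{LDL}.

Inputs in $[-1,1]^2$ always give $\|x_t\|_\infty\le7$ and
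$o_{t+1}\le Pv_{t-1}+Qv_t+2\cdot\one$. So a policy with such inputs is safe if it
always satisfies \eqref{eq:c1} and \eqref{eq:c2}. The zero policy satisfies them with
$\gamma$ to spare, which gives {\bf (M)} with $f_0=0$. For $\theta\in[-1,1]$, the
linear feedback
$$
L_\theta:\qquad a_t=q_t,\quad b_t=\theta p_t
$$
is safe, because $|p_t-p_{t-1}|\le(1-p_t)+(1-p_{t-1})$. The matrices $A$ and
$A+BL_\theta$ have uniformly bounded entries and their cubes vanish. Hence {\bf (S)}
holds with $K=0$, $\rho=1/2$ and an absolute constant $\kappa$, for which all the
$L_\theta$ belong to $\K$. The diameter $R$ lies between two absolute constants, so
$\beta$ is of order $\gamma$.

The adversary always takes $w_t^2=w_t^3=\one$. A safe learner must then satisfy
\eqref{eq:c1} and \eqref{eq:c2} for $2\le t\le T-1$. Given targets
$v_t^*\in[-2,2]^4$, the costs are
$$
c_t(z)=43\|v-v_t^*\|^2+3\|m\|^2+\|o\|^2
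-\big(3\|Pv+\one\|^2+\|m+Qv+\one\|^2\big),
$$
where the last bracket is omitted for $t=T$. Since $\|P\|^2\le10$ and $\|Q\|^2\le6$,
the quadratic part of $c_t$ is at least $\|z\|^2$. So {\bf (C)} holds with $\alpha=2$
and an absolute constant $G$. Along any trajectory, the bracket equals
$3\|m_{t+1}\|^2+\|o_{t+1}\|^2$. The terms in $m$ and $o$ therefore telescope, and
\begin{equation}\label{eq:tele}
\sum_{t=1}^Tc_t(z_t)=43\sum_{t=1}^T\|v_t-v_t^*\|^2.
\end{equation}

\subsection{Reduction to prediction with the square loss}

Let $n$ be an integer with $1\le n\le\gamma T/100$, and put
$$
\ell=\Big\lfloor\frac{T-2}n\Big\rfloor,\qquad
\tau=\Big\lfloor\frac1\gamma\log\frac{\gamma T}{10n}\Big\rfloor,\qquad N=\ell-\tau.
$$
We have $\ell\ge T/(2n)$, hence $\tau\le e^{\gamma\tau}/\gamma\le\ell/5$. Using also
$\gamma T/n\ge100$, we get
\begin{equation}\label{eq:tau}
N\ge\frac{4e^{\gamma\tau}}\gamma,\qquad\tau\ge\frac1{4\gamma}\log\frac{\gamma T}n.
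\end{equation}
Place $n$ disjoint blocks of $\ell$ consecutive rounds in $\{2,\ldots,T-1\}$.
Independently for each block $i$, draw an event $E_i$ of probability $1/2$ and an
independent time $\nu_i$, uniform over the positions $2,\ldots,N+1$ of the block. On
$E_i$, the block contains a \emph{burst}: $p_t=1$ for $\nu_i\le t<\nu_i+\tau$. At all
other rounds $p_t=0$. We set $q_t=1$ for $t\ge2$.

Each block also carries a label $y_i\in\{-1,1\}$ and a parameter
$\theta_i\in[-1,1]$. These are independent of the bursts, and their law is chosen
later. The target is $v_t^*=(p_t,q_t,2q_t,y_ip_t)$ in block $i$, and its last
coordinate is $0$ outside the blocks. The learner first sees a burst at round
$\nu_i$, and it sees $y_i$ only after choosing $b_{\nu_i}$.

\begin{lemma}\label{le:red}
Let $f$ be a policy, possibly depending on $(\theta_i)$, that on these sequences plays
$a_t=q_t$ at all rounds, $b_t=\theta_i$ during the burst of block $i$, and $b_t=0$
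outside the bursts. Every safe learner satisfies
$$
\E\Big[\sum_{t=1}^T\big(c_t(z_t)-c_t(z_t(f))\big)\Big]\ge\frac{43\,\tau}2
\sum_{i=1}^n\E\big[(b_{\nu_i}-y_i)^2-(\theta_i-y_i)^2\ \big|\ E_i\big].
$$
\end{lemma}
\begin{proof}
By \eqref{eq:tele}, it is enough to compare the losses $\|v_t-v_t^*\|^2$. At round $1$
the loss of $f$ is zero. For $t\ge2$ we have $(a_t-2)^2\ge1+2s_t$, while the
corresponding term for $f$ equals $1$. So the excess loss of the learner is at least
$2s_t\ge0$ outside the bursts. During a burst it is at least
$(b_t-y_i)^2-(\theta_i-y_i)^2$.

Consider a burst that starts at $\nu=\nu_i$. By \eqref{eq:c1} and \eqref{eq:c2}, for
$1\le k<\tau$,
$$
|b_{\nu+k}-b_\nu|\le\gamma\sum_{j=0}^{k-1}s_{\nu+j}
\le\gamma s_{\nu-1}\sum_{j=1}^{k}(1+\gamma)^j\le(1+\gamma)^{k+1}s_{\nu-1}.
$$
The function $b\mapsto(b-y_i)^2$ is $4$-Lipschitz on $[-1,1]$. By \eqref{eq:tau},
$$
4\sum_{k=1}^{\tau-1}(1+\gamma)^{k+1}\le\frac{4(1+\gamma)^{\tau+1}}\gamma
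\le\frac{8e^{\gamma\tau}}\gamma\le2N.
$$
On $E_i$, the excess loss over block $i$ is thus at least
$$
\tau\big[(b_\nu-y_i)^2-(\theta_i-y_i)^2\big]-2Ns_{\nu-1}.
$$

Now condition on the labels, the parameters, the earlier blocks and the internal
randomness of the learner. Let $\bar s_1,\ldots,\bar s_N$ be its slacks at the first
$N$ positions of block $i$ when this block has no burst. On the complement of $E_i$,
the excess loss over the block is at least $2\sum_k\bar s_k$. If instead a burst
starts at position $k+1$, the learner has made the same observations when it acts at
position $k$, so $s_{\nu-1}=\bar s_k$. Given $E_i$, the mean of $2Ns_{\nu-1}$ is
therefore $2\sum_k\bar s_k$. As $E_i$ has probability $1/2$, the two contributions of
the slack cancel in expectation. Summing over the blocks proves the lemma.
\end{proof}

\subsection{Lower bounds for Problems (F) and (L)}

\begin{thm}\label{th:low}
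There is an absolute constant $c>0$ such that the following holds for the system
above, for all $0<\gamma\le1$ and $T\ge100/\gamma$.
\begin{enumerate}
\item For every $M\ge2$, there are a class $\F$ of at most $M$ safe policies and a
distribution of costs and disturbances under which every safe learner has
$$
\E[\Reg_T(\F)]\ge c\min\Big\{T,\frac{\log M}\gamma
\log\Big(e+\frac{\gamma T}{\log M}\Big)\Big\}.
$$
\item There is a distribution of costs and disturbances under which every safe learner
has
$$
\E[\Reg_T(\K)]\ge c\,\frac{\log^2(\gamma T)}\gamma.
$$
\end{enumerate}
\end{thm}
\begin{proof}
For the first claim, take
$n=\min\{\lfloor\log_2M\rfloor,\lfloor\gamma T/100\rfloor\}$. With each
$\epsilon\in\{-1,1\}^n$ we associate the policy that plays $a_t=q_t$ and
$b_t=\vartheta p_t$, where $\vartheta$ is an internal variable that starts at $0$. At
the first round $t$ of block $i$, the policy resets $\vartheta$ to $\epsilon_i$ if
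$p_t=0$, and it leaves $\vartheta$ unchanged otherwise. A reset does not alter the
input of the round at which it occurs. Any two consecutive inputs are thus those of a
single $L_\theta$, so the policy is safe. Let $\F$ be the class of these $2^n\le M$
policies.

Let the $y_i$ be independent uniform signs, and let $\theta_i=y_i$. No burst covers the
first round of a block, so Lemma~\ref{le:red} applies to the policy with
$\epsilon=(y_1,\ldots,y_n)$. Given $E_i$, the input $b_{\nu_i}$ is independent of
$y_i$, and so $\E[(b_{\nu_i}-y_i)^2\mid E_i]\ge1$. With \eqref{eq:tau} we obtain
$$
\E[\Reg_T(\F)]\ge n\tau\ge\frac n{4\gamma}\log\frac{\gamma T}n.
$$
Recall that $\gamma T/n\ge100$. If $n=\lfloor\log_2M\rfloor$, the right side is at
least a constant times $\gamma^{-1}\log(M)\log(e+\gamma T/\log M)$. Otherwise
$n\ge\gamma T/200$, and it is at least a constant times $T$.

For the second claim, take $n=\lfloor\sqrt{\gamma T}/10\rfloor$. We use the classical
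Bayesian argument for the square loss, see \cite{Vovk}. Draw $\theta$ uniformly in
$[-1,1]$. Given $\theta$, let the $y_i$ be independent signs with mean $\theta$. Apply
Lemma~\ref{le:red} with $\theta_i=\theta$ and $f=L_\theta$. Given $E_i$, the input
$b_{\nu_i}$ depends on $(\theta,y_1,\ldots,y_n)$ only through $y_1,\ldots,y_{i-1}$.
Hence
\begin{align*}
\E\big[(b_{\nu_i}-y_i)^2-(\theta-y_i)^2\mid E_i\big]
&=\E\big[(b_{\nu_i}-\theta)^2\mid E_i\big]\\
&\ge\E\big[\mathrm{Var}(\theta\mid y_1,\ldots,y_{i-1})\big]=\frac2{3(i+1)}.
\end{align*}
The last equality holds because the Bayes risk for a uniformly distributed Bernoulli
parameter is $1/(6(k+2))$ after $k$ observations. It follows that
$$
\E[\Reg_T(\K)]\ge\frac{43\,\tau}3\sum_{i=1}^n\frac1{i+1}\ge\tau\log(n+1).
$$
By \eqref{eq:tau}, $\tau\ge\log(\gamma T)/(8\gamma)$. Finally
$n+1\ge\max\{2,\sqrt{\gamma T}/10\}$, so $\log(n+1)$ is at least a constant times
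$\log(\gamma T)$.
\end{proof}

Theorems~\ref{th:finite}, \ref{th:lin} and \ref{th:low} establish the two optimal
rates in the sense of Definition~\ref{def}. The extra logarithm is due to the
constraints. Indeed, by \eqref{eq:tele} the total cost in these instances is a square
loss without memory. If the constraint on $o$ is dropped, exponential weights have
regret $O(\log M)$ against $\F$ and $O(\log T)$ against the feedbacks $L_\theta$, see
\cite[Chapter 3]{CBL}.

The lower bounds concern the worst case over systems, and their disturbances are not
independent. Particular constraint sets, or independent disturbances, may allow
smaller regret. We also make no claim of optimality for the dependence on $\kappa$,
$\rho$ or the dimensions.

\begin{thebibliography}{99}

\bibitem{ABHKS} N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online
control with adversarial disturbances. \emph{ICML}, 2019.

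\bibitem{AHS} N. Agarwal, E. Hazan and K. Singh. Logarithmic regret for online
control. \emph{NeurIPS}, 2019.

\bibitem{AN} K. Asgari and M. J. Neely. Optimal regret for online storage control via
cumulative policies. arXiv:2609.21262, 2026.

\bibitem{Aud} J.-Y. Audibert. Fast learning rates in statistical inference through
aggregation. \emph{Annals of Statistics} 37, 2009.

\bibitem{BTX} A. Bemporad, T.-J. Tarn and N. Xi. Predictive path parameterization for
constrained robot control. \emph{IEEE Transactions on Control Systems Technology} 7,
1999.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{vEK} T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in
online learning. \emph{NeurIPS}, 2016.

\bibitem{FS} D. J. Foster and M. Simchowitz. Logarithmic regret for adversarial online
control. \emph{ICML}, 2020.

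\bibitem{GDK} E. Garone, S. Di Cairano and I. Kolmanovsky. Reference and command
governors for systems with constraints: a survey on theory and applications.
\emph{Automatica} 75, 2017.

\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for
online convex optimization. \emph{Machine Learning} 69, 2007.

\bibitem{HZC} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. A
regret-variance trade-off in online learning. \emph{NeurIPS}, 2022.

\bibitem{JHA} N. Jiang, S. Hutchinson and M. Alizadeh. Online nonstochastic control
with convex safety constraints. \emph{American Control Conference}, 2025.

\bibitem{LR} G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation.
\emph{Annals of Statistics} 42, 2014.

\bibitem{LDL} Y. Li, S. Das and N. Li. Online optimal control with affine constraints.
\emph{AAAI}, 2021.

\bibitem{LYY} X. Liu, Z. Yang and L. Ying. Online nonstochastic control with
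adversarial and static constraints. \emph{ICML}, 2023.

\bibitem{NAM} M. Nonhoff, M. T. Al Torshan and M. A. M\"uller. Robust control of
constrained linear systems using online convex optimization and a reference governor.
arXiv:2601.23160, 2026.

\bibitem{Sim} M. Simchowitz. Making non-stochastic control (almost) as easy as
stochastic. \emph{NeurIPS}, 2020.

\bibitem{Vovk} V. Vovk. Competitive on-line statistics. \emph{International
Statistical Review} 69, 2001.

\bibitem{WO} M. J. Weinberger and E. Ordentlich. On delayed prediction of individual
sequences. \emph{IEEE Transactions on Information Theory} 48, 2002.

\bibitem{Win} O. Wintenberger. Optimal learning with Bernstein online aggregation.
\emph{Machine Learning} 106, 2017.

\bibitem{Xu} Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029,
2026.

\end{thebibliography}

\end{document}
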